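# Characterization of norm-based robust solutions by finitely many weights: sharp dimension-free bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the efficient solutions of a Vector Optimization Problem (VOP) that stay efficient under all small linear perturbations of the objective. For convex problems, Rahimi and Soleimani-damaneh characterized them under a constraint qualification, by a test involving every weight in the dual ordering cone. We prove that, with $p$ objectives and an arbitrary ordering cone, $p$ weights suffice and no qualification is needed. These weights certify a fraction $(1-o(1))/p$ of the largest robustness radius, and $m\ge p$ weights certify a fraction of order $\min\{1,\sqrt{\log((m+1)/p)/p}\}$. The bounds do not depend on the number of variables, the cone or the problem data. The number $p$ and both fractions are best possible. The main step shows that one weighted sum grows linearly away from an affine subspace of dimension at most $p-1$.

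## 1 Introduction

The data of an optimization model are rarely exact, so it matters which solutions survive errors in them. This is the concern of robust optimization [1]. With several objectives, the worst-case and set-based notions of robustness compare solutions over a prescribed uncertainty set [2, 3]. The norm-based notion, studied here, asks that an efficient solution stay efficient when a small linear map is added to the objective.

Norm-based robustness goes back to Georgiev et al. [4] for linear problems. It was pursued by Goberna et al. [5] and Zamani et al. [6], and carried over to general ordering cones by Rahimi and Soleimani-damaneh [7]. It is closely tied to strict and isolated efficiency, for which first-order conditions are well developed [10, 11, 12]. More recently, conditions for the related highly robust solutions were obtained in Banach spaces, for the natural ordering cone [9].

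The closest work to ours is [8]. It introduces two cones of non-ascent directions, $G_1(\bar x)\subseteq G_2(\bar x)$. Its main result, [8, Theorem 3.1], says that $T_\Omega(\bar x)\cap G_1(\bar x)=\{0\}$ is necessary for robustness, and that $T_\Omega(\bar x)\cap G_2(\bar x)=\{0\}$ is sufficient for convex problems. A characterization follows under the qualification $G_1(\bar x)=G_2(\bar x)$, called CQ1. These tests give no robustness radius, and for a non-polyhedral cone they involve infinitely many weights. Selection theorems of Steinitz type (see [13]) can reduce the weights to finitely many, but their number and the loss in the radius then depend on the number $n$ of variables.

Here we remove CQ1 and determine how many weights the test needs. Let $\rho$ be the largest robustness radius of a robust solution of a convex VOP with $p$ objectives. The radius that suitably chosen weights are guaranteed to certify is as follows (Theorems 5.1 and 5.2).

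| Number of weights | Certified radius in the worst case |
|---|---|
| fewer than $p$ | none |
| $p$ | between $\rho/\min\{5p,\ p+C\sqrt p\}$ and $\rho/(p-1)$ |
| any $m\ge p$ | $\rho\min\{1,\sqrt{\log((m+1)/p)/p}\}$, up to absolute constants |
| $(C/\varepsilon)^{(p-1)/2}$ | at least $(1-\varepsilon)\rho$; the number is optimal up to the value of $C$ |

Removing CQ1 is elementary. The contribution lies in these bounds, which are free of $n$, and in the growth estimate for a single weighted sum behind them (Theorem 4.1). To our knowledge, that estimate is new even for the natural cone.

Section 2 fixes the notation and lists the quoted results. Section 3 gives the characterization without CQ1. Section 4 treats a single weighted sum. Section 5 proves the main theorem, its optimality and a nonconvex version, and Section 6 concludes.

## 2 Preliminaries

Vectors carry the Euclidean norm and matrices the Frobenius norm. The closed unit ball of $\mathbb R^n$ is $\mathbb B_n$, and $\mathbb S$ is the unit sphere. We write $co$ and $pos$ for the convex hull and the convex conic hull. The letters $c,C,C_0,C_1,\dots$ denote positive absolute constants; $c$ and $C$ may change from line to line.

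Let $p\ge2$, and let $K\subseteq\mathbb R^p$ be a closed, convex, pointed cone with nonempty interior. Its polar is $K^*=\{\mu:\mu^Ty\le0\ \ \forall y\in K\}$. The members of the compact convex set
$$D:=(-K^*)\cap\mathbb B_p$$
are called *weights*. Projection onto $-K$ gives
$$\operatorname{dist}(y,-K)=\max_{\mu\in D}\mu^Ty.\tag{1}$$

We consider the VOP
$$\min f(x)\quad s.t.\quad x\in\Omega,\tag{2}$$
where $f:\mathbb R^n\to\mathbb R^p$ is locally Lipschitz. We fix $\bar x\in\Omega$ and exclude the trivial case $\Omega=\{\bar x\}$. Put $\mu\circ f:=\mu^Tf$. Problem (2) is *convex* if $\Omega$ is convex and $f$ is $K$-convex, that is, $\mu\circ f$ is convex for every weight $\mu$.

The tangent cone $T_\Omega(\bar x)$ consists of the limits of $(x_\nu-\bar x)/t_\nu$ with $x_\nu\in\Omega$ and $t_\nu\downarrow0$. Its polar is the normal cone $N_\Omega(\bar x)$. Clarke's directional derivative and generalized gradient of a real function $h$ are denoted by $h^\circ(\bar x;d)$ and $\partial_ch(\bar x)$. The first is the support function of the second, and for convex $h$ it equals the usual directional derivative $h'(\bar x;d)$ [14].

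**Definition 2.1** [7] The point $\bar x$ is *efficient* if $f(x)-f(\bar x)\notin-K\setminus\{0\}$ for all $x\in\Omega$. A number $r>0$ is a *robustness radius* if $\bar x$ is efficient for the objective $f(x)+\Delta x$ whenever $\Delta\in\mathbb R^{p\times n}$ and $\|\Delta\|<r$. If such a number exists, $\bar x$ is a *norm-based robust efficient solution*, or *robust* for short.

Let $\rho$ be the supremum of the robustness radii, with $\rho=0$ if there is none.

**Definition 2.2** For a nonempty compact set $W\subseteq D$, put
$$G_W(\bar x):=\{d:\ d^T\zeta\le0\ \text{ for all }\mu\in W,\ \zeta\in\partial_c(\mu\circ f)(\bar x)\},$$
$$\rho_W:=\inf_{d\in T_\Omega(\bar x)\cap\mathbb S}\ \max_{\mu\in W}\,(\mu\circ f)^\circ(\bar x;d).$$

The cone $G_2(\bar x)$ of [8] is $G_D(\bar x)$. Its subcone $G_1(\bar x)$ consists of the $d$ with $(\zeta_1^Td,\dots,\zeta_p^Td)\in-K$ for all $\zeta_i\in\partial_cf_i(\bar x)$. The function $(\mu\circ f)^\circ(\bar x;d)$ is sublinear in each of $\mu,d$ and is bounded by a multiple of $\|\mu\|\|d\|$. It is therefore jointly continuous, and
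$$T_\Omega(\bar x)\cap G_W(\bar x)=\{0\}\iff\rho_W>0.\tag{3}$$

We use the following known results.

**(F1) Minimax** [15]. For a continuous convex–concave function on a product of two convex sets in finite dimensions, one of them compact, $\inf\sup=\sup\inf$.

**(F2) Lewis's change of density** [16, 17]. Let $F\subseteq\mathbb R^N$ be a $q$-dimensional subspace on which no coordinate vanishes identically. There is a positive probability vector $w$ such that $\tilde F:=\{(\phi_i/w_i)_i:\phi\in F\}$ has an $L_2(w)$-orthonormal basis $\psi_1,\dots,\psi_q$ with $\sum_k\psi_k^2\equiv q$. Consequently, in the norms of $L_r(w)$,
$$\|\phi\|_\infty\le\sqrt q\,\|\phi\|_2\le q\,\|\phi\|_1\qquad(\phi\in\tilde F).\tag{4}$$

**(F3) Dual Sudakov inequality** [18]. Let $|\cdot|$ be a norm on $\mathbb R^q$, $g$ a standard Gaussian vector, and $t>0$. Then $\mathbb B_q$ is covered by at most $\exp(C(\mathbb E|g|)^2/t^2)$ balls of $|\cdot|$-radius $t$.

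**(F4) Sampling half-spaces.** Let $\nu$ be a finitely supported probability measure on $\mathbb R^p$, and let $H$ range over the sets $\{v:a^Tv\ge\beta\}$.

(a) The empirical measure $\nu_t$ of $t$ independent samples satisfies $\mathbb E\sup_H|\nu_t(H)-\nu(H)|\le C_0\sqrt{p/t}$ [19, Section 8.3].

(b) For $0<\varepsilon\le1/2$, some set of at most $C(p/\varepsilon)\log(1/\varepsilon)$ points of the support meets every $H$ with $\nu(H)\ge\varepsilon$. This is the Haussler–Welzl $\varepsilon$-net theorem [20, Section 10.2].

**(F5) Approximation by polytopes.**

(a) If $Q\subseteq\mathbb R^q$ is a convex body with centroid $z$ and $0<\delta<1/2$, some polytope $P$ with at most $C^q\delta^{-(q-1)/2}$ vertices satisfies $(1-\delta)Q+\delta z\subseteq P\subseteq Q$ [21].

(b) If a polytope $P$ with at most $m$ vertices satisfies $r\mathbb B_q\subseteq P\subseteq\mathbb B_q$ with $r>0$, then $r\le C\sqrt{\log(m/q)/q}$. See [22] for $m\le2q$ and [23, 24] for $m\ge2q$.

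## 3 Characterization

This section removes CQ1 and shows that, for convex problems, every positive $\rho_W$ is a robustness radius. The arguments are of a kind familiar from isolated efficiency [7, 10, 11, 12], and we claim no originality for them.

**Lemma 3.1** *We have*
$$\rho=\inf_{x\in\Omega\setminus\{\bar x\}}\frac{\operatorname{dist}(f(x)-f(\bar x),-K)}{\|x-\bar x\|}.$$

*Proof.* Let $x\in\Omega$, $d=x-\bar x$ and $y=f(x)-f(\bar x)$. If $y+\Delta d\in-K\setminus\{0\}$, then $d\ne0$ and $\operatorname{dist}(y,-K)\le\|\Delta\|\|d\|$. So the infimum, if positive, is a robustness radius.

Conversely, suppose $\operatorname{dist}(y,-K)<r\|d\|$. Choose $k\in K\setminus\{0\}$ with $\|y+k\|<r\|d\|$. The matrix $\Delta=-(y+k)d^T/\|d\|^2$ has norm less than $r$, and $y+\Delta d=-k$. So $r$ is not a robustness radius. ∎

**Theorem 3.1**

*(i) We have $\rho\le\rho_D$. In particular, if $\bar x$ is robust, then $T_\Omega(\bar x)\cap G_2(\bar x)=\{0\}$.*

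*(ii) If (2) is convex, then for each nonempty compact $W\subseteq D$,*
$$\rho_W=\inf_{x\in\Omega\setminus\{\bar x\}}\ \max_{\mu\in W}\frac{\mu^T(f(x)-f(\bar x))}{\|x-\bar x\|}.\tag{5}$$
*Hence $\rho_W\le\rho_D=\rho$, and $\bar x$ is robust if and only if $T_\Omega(\bar x)\cap G_2(\bar x)=\{0\}$.*

*Proof.* Denote the right side of (5) by $\gamma_W$. By (1) and Lemma 3.1, $\gamma_D=\rho$.

(i) Let $(x_\nu-\bar x)/t_\nu\to d\in\mathbb S$, with $x_\nu\in\Omega$ and $t_\nu\downarrow0$. Since $f$ is locally Lipschitz, a subsequence of $(f(x_\nu)-f(\bar x))/t_\nu$ converges to some $v$. Along it, $(f(\bar x+t_\nu d)-f(\bar x))/t_\nu$ has the same limit. Thus
$$\gamma_W\le\max_{\mu\in W}\mu^Tv\le\max_{\mu\in W}(\mu\circ f)^\circ(\bar x;d),$$
and $\gamma_W\le\rho_W$ for every $W$. Take $W=D$ and use (3).

(ii) For $x\in\Omega$, convexity gives $x-\bar x\in T_\Omega(\bar x)$ and $\mu^T(f(x)-f(\bar x))\ge(\mu\circ f)^\circ(\bar x;x-\bar x)$. Hence $\gamma_W\ge\rho_W$. ∎

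Since $G_1(\bar x)\subseteq G_2(\bar x)$, this contains all three parts of [8, Theorem 3.1].

For a robust solution of a convex problem, define
$$\Gamma:=\big\{\big(\rho(x-\bar x),\,f(x)-f(\bar x)\big):x\in\Omega\big\}.$$
By (5), for $\alpha>0$,
$$\rho_W\ge\alpha\rho\iff\max_{\mu\in W}\mu^Ty\ge\alpha\|d\|\quad\forall(d,y)\in\Gamma.\tag{6}$$

**Lemma 3.2** *Let (2) be convex and $\bar x$ robust. For each $\eta\in\mathbb B_n$ there is a weight $a(\eta)$ with*
$$\eta^Td\le a(\eta)^Ty\qquad\forall(d,y)\in\Gamma.\tag{7}$$
*There is also a nonzero $\omega\in\mathbb R^p$ with $\omega^Ty\ge0$ for all $(d,y)\in\Gamma$.*

*Proof.* The function $\mu^T(f(x)-f(\bar x))-\rho\eta^T(x-\bar x)$ is convex in $x\in\Omega$ and affine in $\mu\in D$. Its maximum over $\mu$ is nonnegative for every $x$, by (1) and Lemma 3.1. Now (F1) and the compactness of $D$ give $a(\eta)$.

By efficiency, the convex set $f(\Omega)-f(\bar x)+K$ is disjoint from $-\operatorname{int}K$. Separating them gives $\omega$. ∎

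## 4 Robustness and Weighted Sums

We show that one weighted sum controls all but $p-1$ dimensions of the decision space. The idea is that, on $\Gamma$, the vector $d$ is close to a linear function of $y$. This is an approximate form of the linear selection problem for convex processes; see [25] for the exact problem.

The covering argument in the first lemma follows the method of Bourgain, Lindenstrauss and Milman [17].

**Lemma 4.1** *Let $F\subseteq\mathbb R^N$ be a subspace of dimension at most $q$, let $u_1,\dots,u_N\in\mathbb B_j$, and let $\lambda>0$. If*
$$\lambda\mathbb B_j\subseteq\Big\{\sum_i\phi_iu_i:\ \phi\in F,\ \sum_i|\phi_i|\le1\Big\},$$
*then $\lambda\le Cq^{1/4}j^{-3/4}$.*

*Proof.* We may assume $\dim F=q$ and discard the coordinates that vanish on $F$. Take $w$ and $\tilde F$ from (F2). Let $B$ be the $L_1(w)$ unit ball of $\tilde F$, and put $U\phi=\sum_iw_i\phi_iu_i$. Then $\lambda\mathbb B_j\subseteq UB$.

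Let $M(s)$ be the largest size of a subset of $B$ whose pairwise $L_2$-distances exceed $s$. Since $\|\phi\|_2\le\|\phi\|_1^{1/3}\|\phi\|_4^{2/3}$, the pairwise $L_4$-distances in such a subset exceed $s^{3/2}/\sqrt2$.

The set $B$ is covered by $M(2s)$ balls of $\tilde F$ of $L_2$-radius $2s$. For independent standard Gaussians $g_k$, each coordinate of $\sum_kg_k\psi_k$ has variance $q$, so $\mathbb E\|\sum_kg_k\psi_k\|_4\le2\sqrt q$. By (F3), each of these balls is covered by at most $e^{Cq/s}$ balls of $L_4$-radius $s^{3/2}/4$. Each of the latter contains at most one point of the separated subset. Hence
$$\log M(s)\le\log M(2s)+Cq/s.$$
As $M(s)=1$ for large $s$, iteration gives $\log M(s)\le C_1q/s$.

Set $s=32C_1q/j$ and $\Phi=\{\phi\in B:\|U\phi\|\le\lambda\}$. A maximal subset $\mathcal N\subseteq\Phi$ with $L_2$-distances exceeding $s$ has $\log|\mathcal N|\le j/32$. For each $\phi\in\Phi$, some $\phi'\in\mathcal N$ satisfies
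$$\|\phi-\phi'\|_{8/7}\le\|\phi-\phi'\|_1^{3/4}\|\phi-\phi'\|_2^{1/4}\le2s^{1/4}.$$
Since $U\Phi=\lambda\mathbb B_j$, Hölder's inequality gives, for each $g\in\mathbb R^j$,
$$\lambda\|g\|\le\max_{\phi'\in\mathcal N}g^TU\phi'+2s^{1/4}\Big(\sum_iw_i|g^Tu_i|^8\Big)^{1/8}.$$
Take expectations for a standard Gaussian $g$. The left side has mean at least $\lambda\sqrt j/2$. The maximum has mean at most $\lambda\sqrt{2\log|\mathcal N|}\le\lambda\sqrt j/4$. The last term has mean at most $2s^{1/4}105^{1/8}\le4s^{1/4}$. Thus $\lambda\le16s^{1/4}/\sqrt j$. ∎

The next lemma is the core of the section. Put $\kappa_p:=\min\{2p,\ C_3\sqrt p\}$, where $C_3$ is determined in its proof.

**Lemma 4.2** *Let $(d_i,y_i)\in\mathbb R^n\times\mathbb R^p$, $i=1,\dots,N$, and let $\tau\ge0$. Assume that for each $\eta\in\mathbb B_n$ there are $e,b\in\mathbb R^p$ with*
$$|\eta^Td_i-e^Ty_i|\le b^Ty_i\quad\forall i,\qquad\sum_ib^Ty_i\le\tau.\tag{8}$$
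*Then*
$$R:=\min_{L\in\mathbb R^{n\times p}}\sum_i\|d_i-Ly_i\|\le\kappa_p\tau.$$

*Proof.* It suffices to treat $\tau>0$, and by scaling the $d_i$ we take $\tau=1$. If $y_i=0$ then $d_i=0$, and we discard such indices.

*Step 1: $R\le2p$.* Apply (F2) to $F=\{(e^Ty_i)_i:e\in\mathbb R^p\}$, and put $(\tilde d_i,\tilde y_i)=(d_i,y_i)/w_i$. Let $P$ be the orthogonal projection of $L_2(w)$ onto $\tilde F$. Projecting each coordinate of $\tilde d$ gives a matrix $L$ with $\eta^TL\tilde y=P(\eta^T\tilde d)$ for all $\eta$.

For $\eta\in\mathbb B_n$, put $\phi=\eta^T\tilde d-e^T\tilde y$ and $\beta=b^T\tilde y\in\tilde F$. Then $|\phi|\le\beta$ and $\|\beta\|_1\le1$. By (4),
$$\|\eta^T(\tilde d-L\tilde y)\|_\infty=\|\phi-P\phi\|_\infty\le\|\beta\|_\infty+\sqrt p\,\|\beta\|_2\le2p.$$
So $\|d_i-Ly_i\|\le2pw_i$, and we sum over $i$.

*Step 2: for each orthogonal projection $\Pi$ of rank at most $k$,*
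$$\min_L\sum_i\|\Pi d_i-Ly_i\|\le C_2\sqrt{p+k}.\tag{9}$$
By duality for the distance to a subspace, there are $u_i\in\mathbb B_n$ with $\sum_iu_iy_i^T=0$ such that the minimum equals $\operatorname{tr}A$, where $A=\sum_iu_i(\Pi d_i)^T$. Let $s_1\ge s_2\ge\dots$ be the nonzero singular values of $A$. There are at most $k$ of them.

Let $E_j$ and $E_j'$ be the spans of the first $j$ right and left singular vectors. The space $E_j$ lies in the range of $\Pi$. So for $\eta\in E_j\cap\mathbb B_n$, with $e$ from (8),
$$A\eta=\sum_i(\eta^Td_i-e^Ty_i)\,u_i.$$
The coefficient vector has $\ell_1$-norm at most $1$. It lies in a subspace of dimension at most $p+j$ that does not depend on $\eta$. Moreover, $A(E_j\cap\mathbb B_n)\supseteq s_j(E_j'\cap\mathbb B_n)$. Lemma 4.1, applied to the projections of the $u_i$ onto $E_j'$, gives $s_j\le C(p+j)^{1/4}j^{-3/4}$. Hence $\operatorname{tr}A\le\sum_js_j\le C(p+k)^{1/4}k^{1/4}$, which proves (9).

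*Step 3: $R\le C_3\sqrt p$.* Hypothesis (8) is preserved when $d_i$ is replaced by $d_i-Ly_i$ and $e$ by $e-L^T\eta$. So we may assume $R=\sum_i\|d_i\|>0$. Put
$$t=\lceil16C_0^2p\rceil,\qquad k=128t,\qquad\delta=C_2\sqrt{p+k}/R.$$

Let $(z,v)$ be the random pair that equals $(d_i,y_i)/\|d_i\|$ with probability $\|d_i\|/R$, and let $\nu$ be the law of $v$. The matrix $\mathbb Ezz^T$ has trace $1$, so at most $k$ of its eigenvalues exceed $1/k$. Let $\Pi$ project onto the corresponding eigenvectors, and put $u=z-\Pi z$. By (9), $R\le R\,\mathbb E\|u\|+R\delta$. Therefore
$$\|u\|\le1,\qquad\mathbb E(1-\|u\|^2)\le2\delta,\qquad\mathbb E(\eta^Tu)^2\le\|\eta\|^2/k\quad\forall\eta.\tag{10}$$
For each $\eta\in\ker\Pi$ there is $a_\eta\in\mathbb R^p$ with
$$a_\eta^Tv\ge\eta^Tu\ \text{ almost surely},\qquad\mathbb E(a_\eta^Tv-\eta^Tu)\le2\|\eta\|/R.\tag{11}$$
Indeed, for unit $\eta$ take $a_\eta=e+b$ from (8), and extend by positive homogeneity.

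Draw independent copies $(u^l,v^l)$, $l=1,\dots,t$, of $(u,v)$, and set
$$\eta=\sum_lu^l,\qquad H=\{v':a_\eta^Tv'\ge1/2\}.$$
We show that, for large $R$, the set $H$ contains most of the sample but has small measure.

By (10), $\|\mathbb Eu\|^2\le1/k$. So $\mathbb E\|\eta\|^2\le t+t^2/k\le2t$, and likewise $\mathbb E\|\eta-u^l\|^2\le2t$. Given the sample, Markov's inequality with (10) and (11) yields $\nu(H)\le2\|\eta\|/\sqrt k+4\|\eta\|/R$. Since $\sqrt{2t/k}=1/8$,
$$\mathbb E\,\nu(H)\le\tfrac14+4\sqrt{2t}/R.$$
If $v^l\notin H$, then $\eta^Tu^l<1/2$ by (11), and so
$$(1-\|u^l\|^2)+|(\eta-u^l)^Tu^l|>1/2.$$
The vectors $\eta-u^l$ and $u^l$ are independent. By (10), the left side has mean at most $2\delta+1/8$. Thus $\mathbb E\,\nu_t(H)\ge\frac34-4\delta$.

Now (F4)(a) gives
$$\tfrac12-4\delta-4\sqrt{2t}/R\le C_0\sqrt{p/t}\le\tfrac14.$$
Hence $R\le16\big(C_2\sqrt{p+k}+\sqrt{2t}\big)\le C_3\sqrt p$. ∎

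**Theorem 4.1** *Let (2) be convex and $\bar x$ robust. There are a weight $\mu_0$ and a linear subspace $V\subseteq\mathbb R^n$ with $\dim V\le p-1$ such that*
$$\mu_0^T(f(x)-f(\bar x))\ \ge\ \frac{\rho}{2\kappa_p+1}\operatorname{dist}(x-\bar x,V)\qquad\forall x\in\Omega.\tag{12}$$
*The coefficient is at least $c\rho/\sqrt p$.*

*Proof.* We need $\operatorname{dist}(d,V)\le(2\kappa_p+1)\mu_0^Ty$ for all $(d,y)\in\Gamma$. Identify $V$ with its orthogonal projection. The admissible pairs $(\mu_0,V)$ then form a compact set, and each $(d,y)$ imposes a closed condition. So it suffices to treat finitely many points $(d_i,y_i)\in\Gamma$.

For $\eta\in\mathbb B_n$, put $e=\frac12(a(\eta)-a(-\eta))$ and $b=\frac12(a(\eta)+a(-\eta))\in D$. By (7), $|\eta^Td_i-e^Ty_i|\le b^Ty_i$. For any probability vector $w$, Lemma 4.2 therefore applies to the pairs $(w_id_i,w_iy_i)$, with $\tau=\max_{\mu\in D}\sum_iw_i\mu^Ty_i$. It gives
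$$\min_{L,\ \mu\in D}\ \sum_iw_i\big(\|d_i-Ly_i\|-\kappa_p\mu^Ty_i\big)\le0.$$
By (F1), $\inf_{L,\mu}\max_i(\|d_i-Ly_i\|-\kappa_p\mu^Ty_i)\le0$. This infimum is attained, because $D$ is compact and the expression is coercive in $(Ly_i)_i$, which ranges over a linear space. So some $L$ and $\mu\in D$ satisfy
$$\|d_i-Ly_i\|\le\kappa_p\mu^Ty_i\qquad\forall i.$$

If $\operatorname{rank}L\le p-1$, take $V=\operatorname{range}L$ and $\mu_0=\mu$.

Otherwise $L^T$ maps $\operatorname{range}L$ onto $\mathbb R^p$. Choose a unit vector $\eta\in\operatorname{range}L$ such that $L^T\eta$ is a positive multiple of the vector $\omega$ of Lemma 3.2. The space $V=\operatorname{range}L\cap\eta^\perp$ has dimension $p-1$. Since $\eta^TLy_i\ge0$, we have $\operatorname{dist}(Ly_i,V)=\eta^TLy_i$. Therefore
$$\operatorname{dist}(d_i,V)\le\|d_i-Ly_i\|+\eta^TLy_i\le2\|d_i-Ly_i\|+\eta^Td_i\le(2\kappa_p\mu+a(\eta))^Ty_i.$$
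Take $\mu_0=(2\kappa_p\mu+a(\eta))/(2\kappa_p+1)\in D$. ∎

Two examples show that neither the dimension $p-1$ nor the order $1/\sqrt p$ can be improved.

**Example 4.1** Let $\Omega=\mathbb R^{p-1}$, $\bar x=0$, $f(x)=(x,0)$ and
$$K=\{(z,t)\in\mathbb R^{p-1}\times\mathbb R:\|z\|\le t\}.$$
Lemma 3.1 gives $\rho=1/\sqrt2$. Every weighted sum is linear, so it vanishes if it is nonnegative. Thus (12), with any positive coefficient, forces $V=\mathbb R^{p-1}$. ∎

**Example 4.2** Let $\Omega=(\mathbb R^p)^p$, $\bar x=0$, $K=\mathbb R^p_+$ and $f(x^1,\dots,x^p)=(\|x^1\|,\dots,\|x^p\|)$. Then $\rho=1$. Every weight $\mu$ has a coordinate $\mu_i\le1/\sqrt p$. If $\dim V\le p-1$, the $i$th block contains a unit vector $x$ orthogonal to $V$. For this vector, $\operatorname{dist}(x,V)=1$ and $\mu^Tf(x)\le1/\sqrt p$. ∎

## 5 Characterization with Finitely Many Weights

Theorem 4.1 will settle the case of $O(p)$ weights. For larger numbers we use the set
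$$\mathcal C:=\{(a,b)\in D\times D:\ (a+b)^Ty\ge0\ \ \forall(d,y)\in\Gamma\}.$$
It is compact, convex and invariant under the exchange of $a$ and $b$. By (7), it contains $(a(\eta),a(-\eta))$ for every $\eta\in\mathbb B_n$.

The last step of the next proof is the usual application of $\varepsilon$-nets to polytope approximation; see [26].

**Lemma 5.1** *Let (2) be convex and $\bar x$ robust. For each integer $1\le k\le p$, there is $W\subseteq D$ with $|W|\le p\,e^{C_4p/k}$ and $\rho_W\ge\rho/(6\sqrt k)$.*

*Proof.* By (6) and the compactness of the finite powers of $D$, it suffices to treat finitely many $(d_i,y_i)\in\Gamma$ with $d_i\ne0$. Put
$$(z_i,v_i)=(d_i,y_i)/\|d_i\|,\qquad H_i=\{\mu:\mu^Tv_i\ge1/(6\sqrt k)\}.$$
We need a set of weights of the stated size that meets every $H_i$.

Let $\pi$ be any probability measure on the indices, and put $\varepsilon=\max_{\mu\in D}\pi\{i:\mu\in H_i\}$. We claim that
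$$\varepsilon\ge\varepsilon_0:=2^{-192p/k}.\tag{13}$$
Draw, all independently, indices $i_1,\dots,i_k$ from $\pi$, uniform signs $\sigma_1,\dots,\sigma_k$, and a point $(\xi,\xi')$ uniform on $\mathcal C$ relative to its affine hull. Set
$$\eta_0=\frac1{3\sqrt k}\sum_l\sigma_lz_{i_l}.$$
Let $\eta=\eta_0$ if $\|\eta_0\|\le1$, and $\eta=0$ otherwise. Since $\mathbb E\|\eta_0\|^2=1/9$, the second case has probability at most $1/9$. Define
$$(\mu,\mu')=\tfrac12\big(a(\eta),a(-\eta)\big)+\tfrac12(\xi,\xi')\in\mathcal C.$$

Fix $l$. With probability at least $1/4$, both $\sigma_l=1$ and $\sum_{r\ne l}\sigma_rz_{i_r}^Tz_{i_l}\ge0$. By (7), it follows that $a(\eta)^Tv_{i_l}\ge1/(3\sqrt k)$ with probability at least $\frac14-\frac19>\frac18$.

For each fixed $i$, we have $(\xi+\xi')^Tv_i\ge0$, and $\xi,\xi'$ have the same law. So $\xi^Tv_i\ge0$ with probability at least $1/2$. By independence, $\mathbb P(\mu\in H_{i_l})\ge1/16$. The count $S(\mu):=|\{l:\mu\in H_{i_l}\}|$ is at most $k$ and has mean at least $k/16$. Hence
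$$\mathbb P(S(\mu)\ge k/32)\ge1/32.$$

Given the indices and signs, $(\mu,\mu')$ is uniform on a copy of $\mathcal C$ scaled by $1/2$ and contained in $\mathcal C$. Its conditional density with respect to the law of $(\xi,\xi')$ is thus at most $2^{\dim\mathcal C}\le4^p$. Since $\xi$ is independent of the indices, a union bound over subsets of $\{1,\dots,k\}$ gives
$$\tfrac1{32}\le4^p\,\mathbb P(S(\xi)\ge k/32)\le4^p\,2^k\,\varepsilon^{k/32}.$$
As $2p+k+5\le6p$, this proves (13).

Only finitely many sets $\{i:\mu\in H_i\}$ occur. So (13) and the minimax theorem for matrix games give a finitely supported probability measure $\nu$ on $D$ with $\nu(H_i)\ge\varepsilon_0$ for all $i$. By (F4)(b), some set of at most $C(p/\varepsilon_0)\log(1/\varepsilon_0)\le p\,e^{C_4p/k}$ weights meets every $H_i$. ∎

We can now prove the main theorem. For integers $m\ge p$, write
$$\theta(p,m):=\min\Big\{1,\ \sqrt{\tfrac1p\log\tfrac{m+1}{p}}\Big\}.$$

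**Theorem 5.1** *Let $\Omega$ be convex and $f$ be $K$-convex.*

*(i) The point $\bar x$ is a norm-based robust efficient solution of (2) if and only if there is a set $W$ of at most $p$ weights with*
$$T_\Omega(\bar x)\cap G_W(\bar x)=\{0\}.$$
*For every such $W$, the number $\rho_W$ is a robustness radius.*

*If $\bar x$ is robust, the following also hold.*

*(ii) Some set $W$ of at most $p$ weights satisfies $\rho_W\ge\rho/\min\{5p,\ p+C\sqrt p\}$.*

*(iii) For each $m\ge p$, some set $W$ of at most $m$ weights satisfies $\rho_W\ge c\,\theta(p,m)\,\rho$.*

*(iv) For each $0<\varepsilon<1$, some set $W$ of at most $(C/\varepsilon)^{(p-1)/2}$ weights satisfies $\rho_W\ge(1-\varepsilon)\rho$.*

*Proof.* We begin with a construction for any $m\ge p$. Take $\mu_0$ and $V$ from Theorem 4.1, and put $q=\dim V$ and $\kappa=2\kappa_p+1$.

Suppose $q\ge1$, and let $k=\min\{m-p+1,q\}$. Split $V$ into $k$ mutually orthogonal subspaces $V_l$ of dimensions $1\le q_l\le\lceil q/k\rceil$. Inscribe a regular simplex in the unit ball of each $V_l$; it contains the concentric ball of radius $1/q_l$. Denote the vertices of all these simplices by $\eta_j$. There are $q+k\le m$ of them.

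The projection of any $d$ onto $V_l$ has norm at most $q_l\max_j\eta_j^Td$. Hence its projection onto $V$ satisfies
$$\|\Pi_Vd\|\le\lambda\max_j\eta_j^Td,\qquad\lambda:=\Big(\sum_lq_l^2\Big)^{1/2}.$$
Let $W$ consist of the weights $\mu_j=(\lambda a(\eta_j)+\kappa\mu_0)/(\lambda+\kappa)$. For $(d,y)\in\Gamma$, (7) and (12) give
$$(\lambda+\kappa)\max_j\mu_j^Ty\ge\|\Pi_Vd\|+\operatorname{dist}(d,V)\ge\|d\|.$$
By (6),
$$\rho_W\ge\rho/(\lambda+\kappa).\tag{14}$$
If $q=0$, then (14) holds with $\lambda=0$ and $W=\{\mu_0\}$.

(ii) For $m=p$ we have $\lambda=q\le p-1$. So $\lambda+\kappa\le p+2\kappa_p=\min\{5p,\ p+2C_3\sqrt p\}$.

(i) Necessity follows from (ii) and (3). Conversely, the condition gives $0<\rho_W\le\rho$, by (3) and Theorem 3.1(ii).

(iii) We may assume $C_4\ge1$. Put $\ell=\log(m/p)$, and suppose first that $\ell<C_4$. For $q\ge1$,
$$\lambda^2\le2q^2/k\le2\max\{p^2/(m-p+1),\ p\}.$$
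Also $\kappa\le C\sqrt p$. So in all cases (14) yields
$$\rho_W\ge c\rho\min\{\sqrt{m-p+1}/p,\ 1/\sqrt p\}.$$
This suffices, because $\theta(p,m)\le\sqrt{m-p+1}/p$ and $\theta(p,m)\le\sqrt{(C_4+1)/p}$.

If $\ell\ge C_4$, apply Lemma 5.1 with $k=\lceil C_4p/\ell\rceil\le p$. It gives at most $pe^\ell=m$ weights with $\rho_W\ge c\rho\min\{1,\sqrt{\ell/p}\}$. Since $\log((m+1)/p)\le2\ell$, the claim follows.

(iv) Let $Q\subseteq D$ be the projection of $\mathcal C$ onto its first factor. It contains every $a(\eta)$. Let $z$ be the centroid of $Q$ in its affine hull, and choose $b$ with $(z,b)\in\mathcal C$. Apply (F5)(a) in that affine hull, with $\delta=\varepsilon/2$. Since $p\ge2$, the resulting polytope $P$ has at most $(C/\varepsilon)^{(p-1)/2}$ vertices.

Let $W$ consist of the weights $(v+\delta b)/(1+\delta)$, where $v$ is a vertex of $P$. For $(d,y)\in\Gamma$ with $d\ne0$, put $\eta=d/\|d\|$. Then
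$$(1+\delta)\max_{\mu\in W}\mu^Ty\ge(1-\delta)a(\eta)^Ty+\delta(z+b)^Ty\ge(1-\delta)\|d\|.$$
As $(1-\delta)/(1+\delta)\ge1-\varepsilon$, (6) completes the proof. ∎

For $K=\mathbb R^p_+$, part (i) already follows from Theorem 3.1 by taking the coordinate vectors. Its content is that the same number works for polyhedral cones with many facets and for non-polyhedral cones, such as the Lorentz and semidefinite cones.

Each part of Theorem 5.1 is optimal in the following sense.

**Theorem 5.2** *Let $p\ge2$, and let $W$ be a nonempty finite set of weights.*

*(i) In Example 4.1:*

- *$\rho_W\le0$ if $|W|<p$;*
- *$\rho_W\le\rho/(p-1)$ if $|W|=p$;*
- *$\rho_W\le C\theta(p,m)\rho$ if $|W|\le m$ and $m\ge p$.*

*(ii) Let $\Omega=\mathbb R^p$, $\bar x=0$, $K=\mathbb R^p_+$ and $f_i(x)=|x_i|$. If $0<\varepsilon<1$ and $\rho_W\ge(1-\varepsilon)\rho$, then $|W|\ge(8\varepsilon)^{-(p-1)/2}$.*

*Proof.* (i) Here $-K^*=K$, so every weight $(z,t)$ has $\|z\|\le1/\sqrt2=\rho$. Suppose $r:=\rho_W/\rho>0$. By (5), the polytope $P=co\{z/\rho:(z,t)\in W\}$ satisfies $r\mathbb B_{p-1}\subseteq P\subseteq\mathbb B_{p-1}$. This forces $|W|\ge p$.

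If $|W|=p$, then $P$ is a simplex. The origin has a barycentric coordinate $\alpha\le1/p$ at some vertex $v$. The corresponding coordinate of $-rv\in P$ is $(1+r)\alpha-r\ge0$. Hence $r\le1/(p-1)$.

The last bound follows from $r\le1$, (F5)(b) and $\log\frac m{p-1}\le2\log\frac{m+1}p$.

(ii) Here $\rho=1$. By (5), the caps $\{y\in\mathbb S:\mu^Ty\ge1-\varepsilon\}$, $\mu\in W$, cover $\mathbb S\cap\mathbb R^p_+$, which has normalized area $2^{-p}$. The convex hull of each cap lies in a half-ball with the same base and radius at most $\sqrt{2\varepsilon}$. By monotonicity of surface area, the cap has normalized area at most $\frac12(2\varepsilon)^{(p-1)/2}$. Comparing areas gives the claim. ∎

The normal-cone conditions of [8, Theorem 3.2] also become an equivalence with $p$ weights.

**Corollary 5.1** *For a convex problem (2), the following are equivalent.*

*(i) The point $\bar x$ is robust.*

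*(ii) There are weights $\mu_1,\dots,\mu_p$ with $pos\big(\bigcup_j\partial_c(\mu_j\circ f)(\bar x)\big)+N_\Omega(\bar x)=\mathbb R^n$.*

*(iii) There are weights $\mu_1,\dots,\mu_p$ such that $\bar x$ is robust for the objective $(\mu_1\circ f,\dots,\mu_p\circ f)$ on $\Omega$, with respect to $\mathbb R^p_+$.*

*Proof.* Put $W=\{\mu_1,\dots,\mu_p\}$. The convex cone in (ii) has polar $T_\Omega(\bar x)\cap G_W(\bar x)$, and it is the whole space exactly when this polar is $\{0\}$. The cone $G_2(\bar x)$ of the problem in (iii) is $G_W(\bar x)$. Apply Theorems 3.1(ii) and 5.1(i). ∎

There is a local version for nonconvex problems. As in [8], $f$ is *$K$-regular* at $\bar x$ if $(\mu\circ f)'(\bar x;\cdot)$ exists and equals $(\mu\circ f)^\circ(\bar x;\cdot)$ for every weight $\mu$. Every continuously differentiable $f$ has this property. Let $\rho^{\rm loc}$ be the supremum, over neighbourhoods $U$ of $\bar x$, of the value of $\rho$ for the feasible set $\Omega\cap U$.

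**Corollary 5.2** *Let $f$ be $K$-regular at $\bar x$, and let $T_\Omega(\bar x)\ne\{0\}$ be convex. Then $\rho_W\le\rho^{\rm loc}$ for every $W$. Moreover, $\rho^{\rm loc}>0$ if and only if $T_\Omega(\bar x)\cap G_W(\bar x)=\{0\}$ for some set $W$ of at most $p$ weights. In that case, Theorem 5.1(ii)–(iv) hold with $\rho^{\rm loc}$ in place of $\rho$.*

*Proof.* Since $K$ is pointed, $D$ spans $\mathbb R^p$. So $h=f'(\bar x;\cdot)$ exists, and it is Lipschitz, positively homogeneous and $K$-convex. The Lipschitz property of $f$ and the compactness of $\mathbb S$ give $f(x)-f(\bar x)=h(x-\bar x)+o(\|x-\bar x\|)$. By Lemma 3.1,
$$\rho^{\rm loc}=\min_{d\in T_\Omega(\bar x)\cap\mathbb S}\operatorname{dist}(h(d),-K).$$
This is the value of $\rho$ at the origin for the convex problem of minimizing $h$ on $T_\Omega(\bar x)$. That problem has the same numbers $\rho_W$ as (2). Apply Theorems 3.1(ii) and 5.1 to it, and use (3). ∎

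If the tangent cone is not convex, the number of weights cannot be bounded, even for $n=p=3$.

**Example 5.1** Let $f(x)=x$ on $\mathbb R^3$, let $K$ be the cone of Example 4.1, and fix $0<\alpha<\pi/2$. Put
$$\Omega=\{s(z,-\cos\alpha):\ s\ge0,\ z\in\mathbb R^2,\ \|z\|=1\}.$$
This closed cone meets $-K$ only at the origin, so $\bar x=0$ is robust by Lemma 3.1. A weight $(u,t)$ is positive at $(z,-\cos\alpha)$ only if $u^Tz>\|u\|\cos\alpha$. This confines $z$ to an arc of length $2\alpha$. Hence $T_\Omega(0)\cap G_W(0)=\{0\}$ requires $|W|\ge\pi/\alpha$. ∎

## 6 Conclusions

For convex VOPs, norm-based robustness is characterized, without a constraint qualification, by the non-ascent directions of $p$ weighted sums, and $p$ cannot be lowered. For every number of weights, we found the fraction of the robustness radius that can be certified in the worst case, up to an absolute constant. For exactly $p$ weights the result is asymptotically exact. In this respect, a nonsmooth convex problem with any number of variables is, up to a constant factor, no worse than the linear problem of Example 4.1.

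The weights depend on the problem and on $\bar x$. Our proofs establish their existence, and computing them efficiently is left open.

## References

1. Ben-Tal, A., El Ghaoui, L., Nemirovski, A.: Robust Optimization. Princeton University Press (2009)
2. Ehrgott, M., Ide, J., Schöbel, A.: Minmax robustness for multi-objective optimization problems. Eur. J. Oper. Res. 239, 17–31 (2014)
3. Ide, J., Schöbel, A.: Robustness for uncertain multi-objective optimization: a survey and analysis of different concepts. OR Spectrum 38, 235–271 (2016)
4. Georgiev, P.G., Luc, D.T., Pardalos, P.M.: Robust aspects of solutions in deterministic multiple objective linear programming. Eur. J. Oper. Res. 229, 29–36 (2013)
5. Goberna, M.A., Jeyakumar, V., Li, G., Vicente-Pérez, J.: Robust solutions to multi-objective linear programs with uncertain data. Eur. J. Oper. Res. 242, 730–743 (2015)
6. Zamani, M., Soleimani-damaneh, M., Kabgani, A.: Robustness in nonsmooth nonlinear multi-objective programming. Eur. J. Oper. Res. 247, 370–378 (2015)
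7. Rahimi, M., Soleimani-damaneh, M.: Robustness in deterministic vector optimization. J. Optim. Theory Appl. 179, 137–162 (2018)
8. Rahimi, M., Soleimani-damaneh, M.: Characterization of the norm-based robust solutions in vector optimization. arXiv:1906.06656 (2019)
9. Rahimi, M., Soleimani-damaneh, M.: Characterization of highly robust solutions in multi-objective programming in Banach spaces. arXiv:2501.06640 (2025)
10. Jiménez, B.: Strict efficiency in vector optimization. J. Math. Anal. Appl. 265, 264–284 (2002)
11. Ginchev, I., Guerraggio, A., Rocca, M.: From scalar to vector optimization. Appl. Math. 51, 5–36 (2006)
12. Goberna, M.A., Kanzi, N.: Optimality conditions in convex multiobjective SIP. arXiv:1608.03115 (2016)
13. Ivanov, G., Naszódi, M.: Quantitative Steinitz theorem: a polynomial bound. arXiv:2212.04308 (2022)
14. Clarke, F.: Functional Analysis, Calculus of Variations and Optimal Control. Springer (2013)
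15. Sion, M.: On general minimax theorems. Pacific J. Math. 8, 171–176 (1958)
16. Lewis, D.R.: Finite dimensional subspaces of $L_p$. Studia Math. 63, 207–212 (1978)
17. Bourgain, J., Lindenstrauss, J., Milman, V.: Approximation of zonoids by zonotopes. Acta Math. 162, 73–141 (1989)
18. Pajor, A., Tomczak-Jaegermann, N.: Subspaces of small codimension of finite-dimensional Banach spaces. Proc. Amer. Math. Soc. 97, 637–642 (1986)
19. Vershynin, R.: High-Dimensional Probability. Cambridge University Press (2018)
20. Matoušek, J.: Lectures on Discrete Geometry. Springer (2002)
21. Naszódi, M., Nazarov, F., Ryabogin, D.: Fine approximation of convex bodies by polytopes. Amer. J. Math. 142, 809–820 (2020)
22. Tikhomirov, K.E.: On the distance of polytopes with few vertices to the Euclidean ball. Discrete Comput. Geom. 53, 173–181 (2015)
23. Carl, B., Pajor, A.: Gelfand numbers of operators with values in a Hilbert space. Invent. Math. 94, 479–504 (1988)
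24. Gluskin, E.D.: Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. Math. USSR-Sb. 64, 85–96 (1989)
25. Rutsky, D.V.: Linear selections of superlinear set-valued maps with some applications to analysis. arXiv:1206.3337 (2012)
26. Naszódi, M.: Approximating a convex body by a polytope using the epsilon-net theorem. Discrete Comput. Geom. 61, 686–693 (2019)
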